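# The Worst-Case Critical Value of the Sandwich *t*-Statistic in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich standard error is the usual basis of inference for least squares when the linear model may be wrong. Suppose that the observations are i.i.d., that the number $d$ of covariates is fixed, and that quadratic polynomials of an observation satisfy an $L_4$–$L_2$ moment inequality whose constant may depend on $d$. Is the sandwich $t$-interval then uniformly valid, with no lower bound on the sandwich variance? If not, which critical value does it need? Can another method do better?

We show that the smallest critical value with uniform asymptotic coverage $1-\alpha$ is $\exp\{\gamma d+\tau z_\alpha\sqrt d+o(\sqrt d)\}$, where $e^\gamma\approx1.278$ and $\tau\approx0.99$. Here $n\to\infty$ first and then $d\to\infty$. The lower bound comes from a bounded, well-conditioned regression with an intercept, whose law depends on $n$ and is extremely heteroscedastic. This example refutes Corollary 4.3 of Kuchibhotla, Brown, Buja and Cai (2019) and drives the coverage of three pairs bootstrap intervals to zero. For $\alpha<1/2$, it forces every uniformly valid interval to be exponentially longer than the sandwich standard error, with worst-case probability at least about $1-2\alpha$. Bounded kurtosis of the covariates, or a polynomial lower bound on the relative sandwich variance, restores a dimension-free critical value.

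## 1. Introduction

Ordinary least squares (OLS) estimates a well-defined parameter whether or not the regression function is linear. Let $Z_i=(X_i^\top,Y_i)^\top\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be independent copies of $Z=(X^\top,Y)^\top\sim P$, and set
$$\Sigma:=\mathbb E[XX^\top],\qquad \beta:=\Sigma^{-1}\mathbb E[XY],\qquad \varepsilon:=Y-X^\top\beta,\qquad V:=\mathbb E[XX^\top\varepsilon^2].$$
Let $\hat\beta$ be the OLS estimator and $\hat\Sigma:=n^{-1}\sum_iX_iX_i^\top$. Inference for $\beta_1$ usually rests on the sandwich $t$-statistic (White, 1980),
$$T_n:=\frac{\hat\beta_1-\beta_1}{\hat\sigma},\qquad \hat\sigma^2:=\frac1{n^2}\sum_{i=1}^n(e_1^\top\hat\Sigma^{-1}X_i)^2(Y_i-X_i^\top\hat\beta)^2 .$$

Kuchibhotla, Brown, Buja and Cai (2019) reduce the study of $\hat\beta$ to that of averages. Their Corollary 4.3 asserts a normal approximation for the coefficients on the sandwich scale, with no condition on the eigenvalues of $V$. Kuchibhotla, Rinaldo and Wasserman (2020) instead assume that $V$ and $\Sigma$ are comparable, and remark that this appears unavoidable. We determine what happens without such an assumption.

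Let $\mathcal P(d,B)$ be the class of laws with at most $d$ covariates, finite eighth moments, positive definite $\Sigma$ and $V$, and
$$\mathbb E[q(Z)^4]\le B\,(\mathbb E[q(Z)^2])^2\quad\text{for every polynomial $q$ of degree at most two.}\tag{1}$$
Condition (1) holds for Gaussian laws with $B=81$, and for discrete laws whose atoms all have mass at least $1/B$. Under (1), every standardized average that enters $\hat\beta$ is asymptotically normal, uniformly in $P$. In particular, heavy tails play no role below.

Our main result concerns the smallest critical value $c_\alpha(d)$ that is uniformly asymptotically valid over $\mathcal P(d,B)$ for every $B$:
$$\log c_\alpha(d)=\gamma d+\tau z_\alpha\sqrt d+o(\sqrt d),\qquad \gamma:=\max_{s\ge0}\,\mathbb E\log\frac1{|1+s\zeta|}\approx0.245.\tag{2}$$
Here $\zeta\sim N(0,1)$, and $\tau$ is the standard deviation of the logarithm at the maximizing $s$. The lower bound already holds with $B=4d$.

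**Why can a smooth estimator behave this way?** If each covariate overlaps only with its neighbours, then $\hat\beta_1$ is essentially a product of $d$ sample moments. When each factor is about $1.3$ standard errors from zero, the product is typically exponentially smaller than its target. The sandwich standard error is built from the same factors and collapses with it. The harder half of (2) is to show that no other regression is worse.

**Earlier work.** Wald statistics for products are known to be irregular near the origin (Sobel's 1982 test; Glonek, 1993). Bei and Navjeevan (2026) study inference near points where a gradient vanishes and report undercoverage in mediation analysis. At a fixed singular point, Dufour, Renault and Zinde-Walsh (2013) and Drton and Xiao (2016) obtain limits $f(\xi)/\|\nabla f(\xi)\|$, with $f$ a homogeneous polynomial and $\xi$ Gaussian. We borrow this form of the limit. Homogeneity bounds it by $\|\xi\|/\deg f$, so exponential growth cannot occur there. Preinerstorfer and Pötscher (2016) find size distortions of robust tests for fixed designs and fixed $n$, with unrestricted error variances. To our knowledge, neither bound in (2) was known.

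**Organization of the paper.** Section 2 proves a deterministic inequality and uses it to restrict the possible limits of $T_n$. Section 3 gives the example. Section 4 derives (2) and treats the bootstrap and arbitrary intervals. Section 5 concludes. The longer proofs are in the appendices.

**Notation.** We write $\xi$ for a standard Gaussian vector, $\Phi$ for the normal distribution function, $z_\alpha:=\Phi^{-1}(1-\alpha)$, and $\Rightarrow$ for weak convergence. For a polynomial $f$, set $\|f\|_G^2:=\mathbb E[f(\xi)^2]$. The $j$-th coordinate of $Z$ is $Z(j)$. We put $|T_n|=\infty$ when $T_n$ is undefined. Following Buja et al. (2019), the ratio of the sandwich variance to the classical variance is
$$\mathrm{RAV}(P):=(\Sigma^{-1}V\Sigma^{-1})_{11}/\sigma_0^2,\qquad \sigma_0^2:=\mathbb E[\varepsilon^2]\,(\Sigma^{-1})_{11}.$$
The *kurtosis* of $P$ is $\sup_{w\ne0}\mathbb E[(w^\top X)^4]/(w^\top\Sigma w)^2$.

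## 2. Main Deterministic Inequality

Let $W\in\mathbb R^p$ satisfy $\mathbb E[WW^\top]=I_p$ and $\mathbb E[(w^\top W)^4]\le B$ for all unit vectors $w$. Let $\phi=(\phi_1,\dots,\phi_m)$ be an $L_2$-orthonormal basis of the span of the entries of $WW^\top-I_p$. Then
$$WW^\top=I_p+A(\phi),\qquad A(x):=\sum_{l=1}^m x_lA_l,$$
for symmetric matrices $A_l$ with entries bounded by $\sqrt B$. Define the polynomials
$$\Omega(x):=I_p+n^{-1/2}A(x),\qquad D(x):=\det\Omega(x),\qquad J(x):=\operatorname{adj}\Omega(x).$$

**Theorem 2.1 (Deterministic inequality).** *Let $u$ be a unit vector and $Q:=\mathbb E[J(\xi)uu^\top J(\xi)]$. There is a constant $C=C(p,B)$ such that, for all $n\ge1$,*
$$uu^\top\preceq CQ\qquad\text{and}\qquad \mathbb E\big[(W^\top QW)\,WW^\top\big]\preceq Cn\,Q .\tag{3}$$

*Proof.* On polynomials of bounded degree in $m\le p^2$ variables, differentiation, multiplication and evaluation at $0$ are bounded operations for $\|\cdot\|_G$. Moreover $\|fg\|_G\ge c\|f\|_G\|g\|_G$, by compactness and because a product of nonzero polynomials is nonzero. (This is a qualitative form of Gelfond's inequality.)

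Fix $w\in\mathbb R^p$ and put $N_w:=w^\top Ju$, so that $\|N_w\|_G^2=w^\top Qw$. The first inequality follows from $N_w(0)=w^\top u$.

Differentiating $N_w/D=w^\top\Omega^{-1}u$ gives
$$(Jw)^\top A_l(Ju)=-\sqrt n\,(D\,\partial_lN_w-N_w\,\partial_lD).$$
Since $WW^\top=\Omega(x)+A(\phi-n^{-1/2}x)$, we obtain the following identity of polynomials in $x$:
$$(W^\top Jw)(W^\top Ju)=DN_w-\sum_{l=1}^m(\sqrt n\,\phi_l-x_l)(D\,\partial_lN_w-N_w\,\partial_lD).$$
Take $\|\cdot\|_G^2$ of both sides with $W$ fixed. The coefficients of $D$ are bounded, so the right side has expectation at most $Cn\,w^\top Qw$. The left side is at least
$$c\,\|W^\top Jw\|_G^2\,\|W^\top Ju\|_G^2\ \ge\ c'\,(w^\top W)^2\,W^\top QW .$$
Taking expectations over $W$ proves the second inequality. ∎

The inequality is useful because the eigenvalues of $Q$ can have very different orders. It forces two eigendirections to have nearly disjoint supports when the ratio of their eigenvalues is much larger than $n$.

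### 2.1 Limit Laws of the *t*-Statistic

Call a polynomial $f$ on $\mathbb R^m$ *$k$-affine* if there are mutually orthogonal subspaces $E_1,\dots,E_k$, possibly trivial, with two properties: $f(x)$ depends only on the projections $x^{(1)},\dots,x^{(k)}$ onto them, and $f$ is affine in each projection when the others are fixed. Let $\mathcal F_k$ be the set of nonzero $k$-affine polynomials with $f(0)=0$, in any number of variables. Put
$$T(f):=f(\xi)/\|\nabla f(\xi)\|.$$

**Corollary 2.1 (Limit laws).** *Fix $d$ and $B$, and let the sample of size $n$ come from $P_n\in\mathcal P(d,B)$. Every subsequence has a further subsequence along which $T_n\Rightarrow T(f)$, for some $k\ge1$ and $f\in\mathcal F_k$ such that:*

*(a) $k\le d$;*

*(b) $\mathrm{RAV}(P_n)=O(n^{1-k})$ along this subsequence;*

*(c) $k\le4\kappa+1$ if every $P_n$ has kurtosis at most $\kappa$;*

*(d) $|T(f)|$ is stochastically at most $|\zeta|$ if $\mathbb E[\varepsilon\mid X]=0$ under every $P_n$.*

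The proof is in Appendix A. Compactness alone gives a polynomial of degree at most $d$. The block structure comes from Theorem 2.1, and it is what determines the constant $\gamma$.

**When is the usual critical value enough?** If $n\,\mathrm{RAV}(P_n)\to\infty$, then (b) gives $k=1$ and $T_n\Rightarrow N(0,1)$. By (d), the value $z_{\alpha/2}$ is also uniformly valid over the correctly specified laws in $\mathcal P(d,B)$. A counterexample must therefore combine misspecification with a small sandwich variance.

## 3. The Chain Design

Fix $d\ge2$ and $a\in\mathbb R^d$ with nonzero entries, and let $n\ge4d\max_ja_j^2$. Draw a *link* $L$ uniformly from $\{1,\dots,d\}$. Then draw a sign $S$ with
$$\mathbb E[S\mid L=j]=a_j\sqrt{d/n}.$$
All coordinates of $Z\in\mathbb R^{d+1}$ are zero except the following two.

| Link | $(Z(L),Z(L+1))$ if $S=1$ | $(Z(L),Z(L+1))$ if $S=-1$ |
|---|---|---|
| $L=1$ | $(1,5)$ | $(-1,5)$ |
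| $1<L<d$ | $(2,3)$ | $(6,-1)$ |
| $L=d$ | $(5,1)$ | $(5,-1)$ |

Call this law $P_{n,a}$. We always have $Z(2)+\dots+Z(d)=5$. Hence the second covariate can be replaced by an intercept without changing $\beta_1$, $\hat\beta_1$ or $\hat\sigma$. The matrix $\Sigma$ converges to a diagonal matrix $\Sigma_\infty$ with entries in $[1/d,50/d]$.

Write $\Pi(x):=\prod_jx_j$ and $\sigma_n^2:=(\Sigma^{-1}V\Sigma^{-1})_{11}/n$.

**Proposition 3.1.** *For large $n$, the law $P_{n,a}$ belongs to $\mathcal P(d,4d)$, has kurtosis at most $4d$, and satisfies $\mathrm{RAV}(P_{n,a})\asymp n^{1-d}$. There are numbers $\lambda_n$, not depending on $a$, such that*
$$\Big(\frac{\beta_1}{\lambda_n},\frac{\sigma_n}{|\lambda_n|},\frac{\hat\beta_1}{\lambda_n},\frac{\hat\sigma}{|\lambda_n|}\Big)\Rightarrow\big(\Pi(a),\ \|\nabla\Pi(a)\|,\ \Pi(a+\xi),\ \|\nabla\Pi(a+\xi)\|\big).\tag{4}$$

*Proof.* We first record a fact that holds for any sample. View $\hat\beta_1$ as a function $b(\hat M)$ of $\hat M:=n^{-1}\sum_iZ_iZ_i^\top$. Its derivative in the direction $Z_iZ_i^\top-\hat M$ is $e_1^\top\hat\Sigma^{-1}X_i(Y_i-X_i^\top\hat\beta)$. Therefore
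$$\hat\sigma^2=\frac1{n^2}\sum_{i=1}^n\big(b'(\hat M)[Z_iZ_i^\top-\hat M]\big)^2.\tag{5}$$

In the chain design $ZZ^\top$ is tridiagonal, and $Z(j)Z(j+1)=\nu_jS\,\mathbf 1\{L=j\}$ with $\nu_j\in\{5,6\}$. This variable has mean $t_j=\nu_ja_j/\sqrt{nd}$; let $\hat t_j$ be its sample mean. Cramer's rule gives
$$\beta_j=(-1)^{d-j}\,\frac{\det\Sigma_{\{1,\dots,j-1\}}}{\det\Sigma}\prod_{l=j}^dt_l,\qquad \hat\beta_1=\frac{(-1)^{d-1}}{\det\hat\Sigma}\prod_{l=1}^d\hat t_l .\tag{6}$$

Thus $|\beta_j|\asymp n^{-(d-j+1)/2}$. On a link $j<d$, the residual is dominated by the nonzero term $-Z(j+1)\beta_{j+1}$. On link $d$ it tends to $\pm1$. So $\varepsilon\neq0$ at every atom for large $n$, and $V$ is positive definite. Each atom has mass at least $1/(4d)$, so $\max q^2\le4d\,\mathbb E[q^2]$ for every function $q$ on the support. This gives (1) and the kurtosis bound.

Put $\hat a_j:=\sqrt{nd}\,\hat t_j/\nu_j$ and $\lambda_n:=(-1)^{d-1}(nd)^{-d/2}\prod_j\nu_j/\det\Sigma_\infty$. The population and sample covariance matrices of $(Z(j)Z(j+1))_j$ both tend to $\operatorname{diag}(\nu_j^2/d)$. Hence $\hat a\Rightarrow a+\xi$.

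By (6), the derivative in (5) equals
$$\frac{(-1)^{d-1}}{\det\hat\Sigma}\sum_{j=1}^d\Big(\prod_{l\ne j}\hat t_l\Big)\big(Z_i(j)Z_i(j+1)-\hat t_j\big)+O_p(n^{-d/2}),$$
uniformly in $i$. The remainder comes from differentiating the determinant. It follows that
$$\hat\beta_1/\lambda_n=\Pi(\hat a)+o_p(1),\qquad \hat\sigma/|\lambda_n|=\|\nabla\Pi(\hat a)\|+o_p(1).\tag{7}$$
The same calculation with population moments handles $\beta_1$ and $\sigma_n$. Finally $\sigma_0^2\to1$, so $\mathrm{RAV}\asymp n\lambda_n^2\asymp n^{1-d}$. ∎

**Two covariates already give a counterexample.** Take $d=2$ and $a=(1,1)$, which is a simple linear regression with intercept. By (4), up to a sign,
$$(\hat\beta_1-\beta_1)/\sigma_n\Rightarrow(\xi_1+\xi_2+\xi_1\xi_2)/\sqrt2 .$$
This limit has variance $3/2$. On the other hand, the standardized linear term of $\hat\beta_1-\beta_1$ is asymptotically $N(0,1)$, and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_2\|_{op}=O_p(n^{-1/2})$. The first inequality in Corollary 4.3 of Kuchibhotla et al. (2019) would then make the limit $N(0,1)$.

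That corollary is therefore false as stated. Its proof uses the identity $\|AB\|_{op}=\|BA\|_{op}$, which fails in general. Their Theorem 2.1 is unaffected, and Theorem 1 of Kuchibhotla et al. (2020) is a version with a factor depending on $V$.

In the same example $\mathrm{RAV}\asymp1/n$, and the limit of $|T_n|$ exceeds a large $t$ with probability at least $c/t^2$. To see this, consider the event $\|a+\xi\|\le1/(2t)$. So the condition $n\,\mathrm{RAV}\to\infty$ for normality cannot be weakened to $\mathrm{RAV}\gtrsim1/n$.

## 4. Statistical Inference for the OLS Estimator

For $s\ge0$, put
$$y(s,\zeta):=-\log|1+s\zeta|,\qquad h(s):=\mathbb E[y(s,\zeta)].$$
Appendix B shows that $h$ has a unique maximizer $s_*=1/a_*$ and is positive on $(0,s_*]$. Set $\gamma:=h(s_*)$ and $\tau^2:=\operatorname{Var}y(s_*,\zeta)$. Numerically, $a_*\approx1.307$, $\gamma\approx0.245$ and $\tau\approx0.99$. The proofs do not use these decimal values.

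The function $h$ enters through the chain design. Fix $s>0$ and take $a=(1/s,\dots,1/s)\in\mathbb R^k$. As $k\to\infty$,
$$\log\frac{|\Pi(a+\xi)|}{\Pi(a)}=-\sum_{j=1}^ky(s,\xi_j),\qquad \log\frac{\|\nabla\Pi(a+\xi)\|}{\Pi(a)}=-\sum_{j=1}^ky(s,\xi_j)+O_p(\log k).\tag{8}$$
The second relation holds because $\|\nabla\Pi(x)\|^2=\Pi(x)^2\sum_jx_j^{-2}$, and $\min_j|a_j+\xi_j|\in[k^{-2},1]$ with probability tending to one.

### 4.1 The Critical Value

Shifted products turn out to be asymptotically extremal among all $k$-affine polynomials.

**Lemma 4.1.** *For every $t\in\mathbb R$,*
$$\lim_{k\to\infty}\ \sup_{f\in\mathcal F_k}\mathbb P\big(\log|T(f)|\ge\gamma k+\tau t\sqrt k\big)=1-\Phi(t).$$
*The same limit holds along the polynomials $f_k(x)=\prod_{j\le k}(a_*+x_j)-a_*^k$.*

The proof is in Appendix B.

For $r\in[0,\infty]$ and $\kappa\in[1,\infty]$, let $\mathcal P_n(d,r,\kappa,B)$ consist of the laws in $\mathcal P(d,B)$ with $\mathrm{RAV}\ge n^{-r}/B$ and kurtosis at most $\kappa$. An infinite value imposes no restriction. Define
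$$c_\alpha(d,r,\kappa):=\inf\Big\{c:\ \limsup_{n\to\infty}\sup_{P\in\mathcal P_n(d,r,\kappa,B)}\mathbb P_P(|T_n|>c)\le\alpha\ \text{ for every }B\Big\},$$
so that $c_\alpha(d)=c_\alpha(d,\infty,\infty)$.

**Theorem 4.1 (Worst-case critical value).** *Fix $\alpha\in(0,1)$ and put*
$$k_-:=\min\{d,\lfloor r\rfloor+1,\lfloor\kappa/4\rfloor\},\qquad k_+:=\min\{d,\lfloor r\rfloor+1,\lfloor4\kappa\rfloor+1\}.$$
*As $k_-\to\infty$,*
$$\gamma k_-+\tau z_\alpha\sqrt{k_-}-o(\sqrt{k_-})\ \le\ \log c_\alpha(d,r,\kappa)\ \le\ \gamma k_++\tau z_\alpha\sqrt{k_+}+o(\sqrt{k_+}).$$
*The two sides agree when $\kappa=\infty$; in particular (2) holds. If $r$ or $\kappa$ is fixed and finite, then $c_\alpha(d,r,\kappa)$ is bounded in $d$.*

*Proof.* Write $c(k,t):=\exp(\gamma k+\tau t\sqrt k)$.

For the upper bound, fix $t>z_\alpha$ and let $k\ge k_+$. Suppose that $c(k,t)$ fails for some $B$. Along a subsequence, choose admissible laws whose rejection probabilities tend to a limit larger than $\alpha$. Corollary 2.1(a)–(c) and the portmanteau theorem give $f\in\mathcal F_{k_+}\subseteq\mathcal F_k$ with $\mathbb P(|T(f)|\ge c(k,t))>\alpha$. By Lemma 4.1, this is impossible once $k$ exceeds a number depending only on $\alpha$ and $t$. This proves the upper bound and the last assertion.

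For the lower bound, fix $t<z_\alpha$. Use the chain design with $k_-$ covariates and all $a_j=a_*$. By Proposition 3.1, it lies in $\mathcal P_n(d,r,\kappa,B)$ for some $B$ and all large $n$, and $|T_n|\Rightarrow|T(f_{k_-})|$. By Lemma 4.1, this limit exceeds $c(k_-,t)$ with probability larger than $\alpha$ when $k_-$ is large. ∎

Under (1), the largest leverage tends to zero in probability, uniformly in $P$. So the theorem is unchanged by the leverage corrections HC1, HC2 and HC3.

### 4.2 Post-Selection Constants and the Bootstrap

**Corollary 4.1.** *Fix $\alpha\in(0,1)$ and $\gamma'<\gamma$. Let $I_n$ be either*

*(i) an interval $\hat\beta_1\pm\hat c\,\hat\sigma$ with a possibly random multiplier $\hat c\le e^{\gamma'd}$, or*

*(ii) the equal-tailed percentile, basic or studentized pairs bootstrap interval of nominal level $1-\alpha$.*

*Then*
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \inf_{P\in\mathcal P(d,4d)}\mathbb P_P(\beta_1\in I_n)=0 .$$

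The proof is in Appendix C. By a union bound, the Gaussian max-$|t|$ quantile over all coefficients of all submodels is at most $\sqrt{2\log(d2^d/\alpha)}$. Part (i) therefore covers the maximum-statistic regions in Section 4.3 of Kuchibhotla et al. (2019), when they use sandwich standard errors and Gaussian multipliers. Although calibrated for every submodel, they can miss a single prespecified coefficient of the full model.

### 4.3 Arbitrary Confidence Intervals

The exponential factor cannot be avoided by changing the form of the interval.

**Theorem 4.2 (Lower bound for all intervals).** *Let $\alpha<1/2$ and $\delta>0$. There are constants $C$ and $d_0$, depending only on $\delta$, with the following property. If $d\ge d_0$ and the possibly randomized intervals $I_n$ satisfy*
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P(d,4d)}\mathbb P_P(\beta_1\in I_n)\ge1-\alpha,$$
*then*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P(d,4d)}\mathbb P_P\big(\operatorname{length}(I_n)\ge e^{\gamma d-C\sqrt d}\,\hat\sigma\big)\ge1-2\alpha-\delta .$$

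*Proof.* We use Le Cam's method with two mixtures. Let $\mathbb P_+$ and $\mathbb P_-$ be the uniform mixtures of $P_{n,a}^{\otimes n}$ over those $a\in\{\pm a_*\}^d$ with $\Pi(a)>0$ and $\Pi(a)<0$, respectively.

The links $L_1,\dots,L_n$ have the same law under both mixtures, so condition on them. Let $\mu_j^\pm$ be the law of the signs observed on link $j$ when $a_j=\pm a_*$. The difference of the two conditional laws is
$$2^{1-d}\bigotimes_{j=1}^d(\mu_j^+-\mu_j^-).$$
Their total variation distance is therefore $\prod_j\mathrm{TV}(\mu_j^+,\mu_j^-)$. The $j$-th distance is attained at the event that the signs on link $j$ have positive sum. By the central limit theorem,
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to(2\Phi(a_*)-1)^d,$$
which is at most $\delta/2$ for large $d$.

Let $\mathcal E_\pm$ be the event that $I_n/\lambda_n$ meets $\pm[a_*^d/2,\infty)$. Since $\beta_1/\lambda_n\to\Pi(a)$, validity gives $\mathbb P_\pm(\mathcal E_\pm)\ge1-\alpha-o(1)$. Hence
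$$\mathbb P_+\big(\operatorname{length}(I_n)\ge|\lambda_n|a_*^d\big)\ge\mathbb P_+(\mathcal E_+\cap\mathcal E_-)\ge1-2\alpha-\delta/2-o(1).$$

By (4), the limit law of $\hat\sigma/(|\lambda_n|a_*^d)$ does not depend on the signs of $a$. By (8), it gives mass at most $\delta/2$ to $[e^{-\gamma d+C\sqrt d},\infty)$ for suitable $C$ and $d_0$. The claimed bound thus holds under $\mathbb P_+$, and so, for each $n$, under one of its components. ∎

The interval $\hat\beta_1\pm2c_\alpha(d)\hat\sigma$ is uniformly asymptotically valid. So the exponent $\gamma$ in Theorem 4.2 is exact.

## 5. Summary and Final Word

Uniform normality of the averages that make up the OLS estimator does not give uniform validity on the sandwich scale. Under (1), the logarithm of the required critical value has the order of the smallest of three quantities, once all are large: the dimension $d$, the kurtosis $\kappa$, and the exponent $r$ in $\mathrm{RAV}\gtrsim n^{-r}$. Without a kurtosis bound we have identified its first two terms.

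These are statements about uniformity. For each fixed law in the class, $T_n\Rightarrow N(0,1)$. In the chain design, the residuals on the first link are of order $n^{-(d-1)/2}$, and it is $\hat\sigma$ that is too small.

Accordingly, the familiar device of a variance floor repairs the interval. Let $\hat\sigma_0^2$ be the plug-in estimator of $\sigma_0^2$, and put
$$\tilde\sigma^2:=\hat\sigma^2+\hat\sigma_0^2\,n^{-2}\log n .$$
Expanding (9) below at $0$ shows that the linearization error of $\hat\beta_1$ is $O_p(\sigma_0/n)$, and that $\hat\sigma=(1+o_p(1))\sigma_n+O_p(\sigma_0/n)$. Both remainders are $o_p(\tilde\sigma)$. Hence $\hat\beta_1\pm z_{\alpha/2}\tilde\sigma$ is uniformly asymptotically valid over $\mathcal P(d,B)$.

We have not determined the sharp constant in terms of $\kappa$. Our upper bounds also do not cover $d$ growing with $n$.

## Appendix A. Proof of Corollary 2.1

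We pass to subsequences freely, so all dimensions and ranks may be taken constant. We may assume that there are exactly $d$ covariates. Constants may depend on $d$ and $B$, and dependence on $n$ is mostly suppressed.

**Step 1: reduction to a polynomial.** Apply the construction of Section 2 with $p=d+1$ and
$$W:=\begin{pmatrix}\Sigma^{-1/2}X\\ \varepsilon/(\mathbb E\varepsilon^2)^{1/2}\end{pmatrix},\qquad u:=\begin{pmatrix}\Sigma^{-1/2}e_1/\|\Sigma^{-1/2}e_1\|\\0\end{pmatrix}.$$
Condition (1) gives the required moment bound for $W$, and also $\mathbb E[\phi_l^4]\le B$. Hence $\xi_n:=n^{-1/2}\sum_i\phi(Z_i)\Rightarrow\xi$, and the sample covariance matrix $\hat C$ of $\phi$ tends to $I_m$ in probability.

The sample second-moment matrix of $W$ is $\Omega(\xi_n)$. Put $N:=e_p^\top Ju$ and $F:=-N/J_{pp}$. The partitioned inverse formula and (5) give
$$\hat\beta_1-\beta_1=\sigma_0F(\xi_n),\qquad \hat\sigma^2=\sigma_0^2\,\nabla F(\xi_n)^\top\hat C\,\nabla F(\xi_n).\tag{9}$$
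By (3),
$$0<\mathrm{RAV}=\mathbb E[(u^\top W)^2(e_p^\top W)^2]\le Cn\,e_p^\top Qe_p=Cn\|N\|_G^2 .\tag{10}$$

Along a subsequence, $-N/\|N\|_G$ converges to a polynomial $f$ with $\|f\|_G=1$ and $f(0)=0$. Since $J_{pp}\to1$ coefficientwise, $F/\|N\|_G$ and its gradient converge locally uniformly to $f$ and $\nabla f$. As $f$ is not constant, $\nabla f(\xi)\ne0$ almost surely. Thus $T_n\Rightarrow T(f)$.

**Step 2: levels.** Let $q_1\ge q_2\ge\dots$ be the nonzero eigenvalues of $Q$, with orthonormal eigenvectors $v_j$. Put $\omega_j:=v_j^\top W$. We have $q_1=O(1)$, and (3) gives
$$\mathbb E[\omega_i^2\omega_j^2]\le\min\{B,\ Cn\,q_j/q_i\}\quad\text{for all }i,j.\tag{11}$$

Assume that every ratio $nq_j/q_i$ converges in $[0,\infty]$. Put $i_0:=1$. Let $i_{s+1}$ be the first index $j>i_s$ with $\lim nq_j/q_{i_s}<\infty$, as long as one exists. The *level* $\ell(j)$ is the largest $s$ with $i_s\le j$. By construction,
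$$q_{i_{s+1}}=O(q_{i_s}/n),\qquad\text{and}\qquad q_i/q_j=o(n)\ \text{ whenever }\ \ell(i)\ge\ell(j).\tag{12}$$

**Step 3: a triangular system.** Define
$$U_j(x):=\frac{v_j^\top J(x)u}{\sqrt{q_j}},\qquad g_{ji}(x):=\sqrt{\frac{q_i}{nq_j}}\ v_j^\top A(x)v_i .$$
The $U_j$ are orthonormal for $\|\cdot\|_G$ and have degree at most $d$. The vector $J(x)u$ always lies in the range of $Q$, because $w^\top Qw=0$ forces $w^\top Ju\equiv0$. So the equation $\Omega Ju=Du$ gives
$$U_j+\sum_ig_{ji}U_i=D\cdot U_j(0).$$

Identify the linear form $g_{ji}$ with its coefficient vector. Its squared norm is $q_i\operatorname{Var}(\omega_i\omega_j)/(nq_j)$. This is bounded by (11), and it tends to zero if $\ell(i)\ge\ell(j)$, by (12). Along a subsequence, $U_j\to\bar U_j$ and $g_{ji}\to\bar g_{ji}$. Since $D\to1$,
$$\bar U_j=\bar U_j(0)-\sum_{i:\ \ell(i)<\ell(j)}\bar g_{ji}\,\bar U_i .\tag{13}$$

**Step 4: orthogonal blocks.** Suppose that $\ell(i)<\ell(j)\le\ell(i')<\ell(j')$. Apply the Cauchy–Schwarz inequality to the pairs $\omega_i\omega_{j'}$ and $\omega_j\omega_{i'}$, and then use (11) and (12):
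$$|\langle g_{ji},g_{j'i'}\rangle|=\frac1n\sqrt{\frac{q_iq_{i'}}{q_jq_{j'}}}\,\big|\mathbb E[\omega_i\omega_j\omega_{i'}\omega_{j'}]\big|\le\frac1n\sqrt{\frac{q_iq_{i'}}{q_jq_{j'}}}\sqrt{\frac{Cnq_{j'}}{q_i}}\sqrt B=\sqrt{\frac{CB\,q_{i'}}{nq_j}}\to0 .$$

Let $H_s$ be the span of all $\bar g_{ji}$ with $\ell(j)\le s$, so that $H_0=\{0\}$. Put $E_s:=H_s\cap H_{s-1}^\perp$. The last display shows that $\bar g_{ji}\perp H_{\ell(i)}$. Hence
$$\bar g_{ji}\in E_{\ell(i)+1}\oplus\dots\oplus E_{\ell(j)}.$$
By induction in (13), $\bar U_j$ depends only on the blocks $E_1,\dots,E_{\ell(j)}$ and is affine in each. Indeed, the two factors of $\bar g_{ji}\bar U_i$ involve disjoint sets of blocks.

Now $N/\|N\|_G=\sum_j\theta_jU_j$, where $\theta_j:=(v_j^\top e_p)\sqrt{q_j}/\|N\|_G$ and $\sum_j\theta_j^2=1$. Let $\theta_j\to\bar\theta_j$ and put $k:=\max\{\ell(j):\bar\theta_j\ne0\}$. Then $f=-\sum_j\bar\theta_j\bar U_j$ belongs to $\mathcal F_k$, and $k\ge1$ because $f$ is not constant.

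**Step 5: parts (a)–(c).** There are at most $d+1$ eigenvalues, so $k\le d$.

If $\bar\theta_j\ne0$ and $\ell(j)=k$, then $\|N\|_G^2=O(q_j)=O(n^{-k})$ by (12). With (10), this gives (b).

For (c), consider the $\lfloor k/2\rfloor+1$ indices $i_s$ with $s\le k$ even. By (11) and (12), $\mathbb E[\omega_i^2\omega_j^2]=O(1/n)$ for any two of them. Form $t\ge(k-1)/4$ disjoint pairs of these indices. In the span of the two eigenvectors of each pair, choose a unit vector $w_s\perp e_p$.

The variables $R_s:=w_s^\top W$ are linear in $X$ and satisfy $\mathbb E[R_s^2]=1$. Also $\mathbb E[R_s^2R_{s'}^2]\to0$ for $s\ne s'$. Therefore
$$t^2\le\mathbb E\Big[\Big(\sum_{s=1}^tR_s^2\Big)^2\Big]\le t\kappa+o(1),$$
which gives $k\le4\kappa+1$.

**Step 6: part (d).** If $\mathbb E[\varepsilon\mid X]=0$, the entries of $XX^\top-\Sigma$ are orthogonal to those of $X\varepsilon$. Choose $\phi$ to contain a basis of each of these two spans. Write $x=(x',x'')$, where $x''$ corresponds to the second span.

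The covariate block of $\Omega(x)$ then depends only on $x'$, and its covariate–response block is linear in $x''$. So $F$ is linear in $x''$, and hence $f(x)=G(x')^\top x''$ for a nonzero polynomial map $G$. Thus
$$|T(f)|\le|G(\xi')^\top\xi''|/\|G(\xi')\|,$$
and the right side has the law of $|\zeta|$. ∎

## Appendix B. Proof of Lemma 4.1

**Properties of $h$.** For $s\le1$, the density of $1+s\zeta$ on $[-1/2,1/2]$ is uniformly bounded, so $\mathbb E[y(s,\zeta)^4]$ is bounded. For $s\ge1$, we have $y(s,\zeta)=-\log s-\log|1/s+\zeta|$, and the last term has bounded fourth moment. It follows that $s\mapsto y(s,\zeta)$ is continuous in $L_2$ and has bounded variance. Also $h(0)=0$, and $h(s)\to-\infty$ as $s\to\infty$.

The variable $(a+\zeta)^2$ has the law of $\chi^2_{2K+1}$ with $K\sim\text{Poisson}(a^2/2)$. Moreover $\mathbb E\log\chi^2_{2j+3}-\mathbb E\log\chi^2_{2j+1}=2/(2j+1)$. Hence
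$$\frac{d}{da}\mathbb E\log|a+\zeta|=a\,\mathbb E\frac1{2K+1}=e^{-a^2/2}\int_0^ae^{t^2/2}\,dt=:\Psi(a),$$
a rescaled Dawson integral. Since $h(1/a)=\log a-\mathbb E\log|a+\zeta|$,
$$a\,\frac d{da}h(1/a)=1-a\Psi(a)=\Psi'(a).$$

At any positive zero of $\Psi'$ we have $\Psi''=-\Psi<0$. Since $\Psi$ vanishes at $0$ and at infinity, $\Psi'$ has exactly one positive zero $a_*$. So $h$ increases strictly on $[0,s_*]$ and decreases strictly afterwards.

Put $v(s):=\operatorname{Var}\big(y(s,\zeta)-y(s_*,\zeta)\big)$. This function is bounded and tends to $0$ at $s_*$. Outside any neighbourhood of $s_*$, the gap $\gamma-h(s)$ is bounded away from zero. So for each $\eta>0$ there is $C_\eta$ with
$$v(s)\le\eta+C_\eta\,(\gamma-h(s))\quad\text{for all }s\ge0.\tag{14}$$

**Lower bound.** Since $\gamma>0$, (8) gives $|f_k(\xi)|=a_*^k(1+o_p(1))$ and
$$\log|T(f_k)|=\sum_{j=1}^ky(s_*,\xi_j)+O_p(\log k).$$
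The central limit theorem gives the stated limit along $f_k$.

**Upper bound.** Let $f\in\mathcal F_k$. All stochastic bounds below are uniform in $f$. Reveal the blocks $\xi^{(1)},\dots,\xi^{(k)}$ in order, and put $G_j:=\nabla f(\xi^{(1)}+\dots+\xi^{(j)})$. Then $G_k=\nabla f(\xi)$. Because $f(0)=0$ and $f$ is affine in each block,
$$f(\xi)=\sum_{j=1}^k\langle G_{j-1},\xi^{(j)}\rangle .$$
Given the past, the $j$-th term is centred Gaussian with variance at most $\|G_{j-1}\|^2$. Thus $|f(\xi)|\le O_p(k)\max_i\|G_i\|$.

The gradient is also affine in each block, so $G_j-G_{j-1}$ is linear in $\xi^{(j)}$ given the past. If $G_{j-1}\ne0$, we can therefore write
$$\langle G_j,G_{j-1}\rangle/\|G_{j-1}\|^2=1+s_j\zeta_j,$$
where $s_j\ge0$ is determined by the past and $\zeta_j\sim N(0,1)$ is independent of the past. If $G_{j-1}=0$, set $s_j=0$. Whenever $s_j=0$, let $\zeta_j$ be an auxiliary independent normal variable.

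The $\zeta_j$ are then i.i.d., and $\|G_j\|\ge\|G_{j-1}\|\,|1+s_j\zeta_j|$ in all cases. With $y_j:=y(s_j,\zeta_j)$,
$$\log|T(f)|\le\max_{0\le i\le k}\ \sum_{j>i}y_j+O_p(\log k).\tag{15}$$

Let $k_0:=\lfloor k^{3/4}\rfloor$. The variables $y_j-h(s_j)$ are martingale differences with bounded conditional variances, and $h\le\gamma$. Doob's inequality gives
$$\max_{i\ge k_0}\sum_{j>i}y_j\le\gamma(k-k_0)+O_p(\sqrt k),\qquad \max_{i<k_0}\sum_{i<j\le k_0}y_j\le\gamma k_0+O_p(k^{3/8}).\tag{16}$$
The first maximum is below $\gamma k-\gamma k_0/2$ with probability tending to one. So only the indices $i<k_0$ matter in (15).

It remains to compare $\sum_{j>k_0}y_j$ with the i.i.d. sum of $y_j^*:=y(s_*,\zeta_j)$. We use the inequality of Dubins and Savage (1965): if $m_j$ are martingale differences with conditional variances $v_j$, and $\lambda,b>0$, then
$$\mathbb P\Big(\sum_jm_j\ge b+\lambda\sum_jv_j\Big)\le\frac1{1+\lambda b}.$$
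Apply it to the indices $j>k_0$, with
$$m_j=y_j-y_j^*+\gamma-h(s_j),\qquad \lambda=(\eta k)^{-1/2},\qquad b=\eta^{1/4}\sqrt k .$$
Once $\lambda C_\eta\le1$, (14) shows that, with probability at least $1-\eta^{1/4}$,
$$\sum_{j>k_0}(y_j-y_j^*)\le(\eta^{1/4}+\eta^{1/2})\sqrt k .$$

Since $\eta$ is arbitrary, this and (16) give
$$\max_{i<k_0}\sum_{j>i}y_j\le\gamma k+\sum_{j>k_0}(y_j^*-\gamma)+o_p(\sqrt k).$$
The central limit theorem and (15) complete the proof. ∎

## Appendix C. Proof of Corollary 4.1

Use the chain design with all $a_j=1/s$. For (i), take $s=s_*$. Then $|T_n|\Rightarrow|T(f_d)|$, and $d^{-1}\log|T(f_d)|\to\gamma>\gamma'$ in probability.

For (ii), mark quantities computed from the resample by a star. The resample lies on the same $2d$ atoms, with frequencies tending to $1/(2d)$. The central limit theorem, applied conditionally on the data, gives
$$(\hat a,\hat a^*)\Rightarrow(a+\xi,\ a+\xi+\xi'),$$
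where $\xi'$ is an independent copy of $\xi$. So the derivation of (7) applies to the resample as well.

Now let $n\to\infty$ and then $d\to\infty$. By (8), in joint probability,
$$\frac1d\log\frac{|\hat\beta_1|}{|\beta_1|},\ \frac1d\log\frac{\hat\sigma}{|\beta_1|}\ \to\ -h(s),\qquad \frac1d\log\frac{|\hat\beta_1^*|}{|\beta_1|},\ \frac1d\log\frac{\hat\sigma^*}{|\beta_1|}\ \to\ -h(\sqrt2\,s).$$

The endpoints of the percentile, basic and studentized intervals are, respectively, conditional quantiles of
$$\hat\beta_1^*,\qquad 2\hat\beta_1-\hat\beta_1^*,\qquad \hat\beta_1-\hat\sigma\,(\hat\beta_1^*-\hat\beta_1)/\hat\sigma^* .$$
For the first two, take $s=s_*/\sqrt2$, so that $h(s)$ and $h(\sqrt2s)$ are both positive. For the third, take $s=s_*$. Its absolute value divided by $|\beta_1|$ then has exponential rate at most
$$\max\{-\gamma,\ h(\sqrt2s_*)-2\gamma\}=-\gamma .$$

In each case, the variable lies in $[-|\beta_1|/2,|\beta_1|/2]$ with joint probability tending to one. By Markov's inequality, so do its conditional $\alpha/2$ and $1-\alpha/2$ quantiles. The interval then misses $\beta_1$. ∎
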